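# Reward-Transition Separation in Vector-Valued Distributional Policy Evaluation: Dimension-Free Decoupling for Markov Chains with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional policy evaluation often uses a Bellman operator that draws the reward independently of the next state. We study what this separation does to a vector-valued return when the independence is false. Suppose that rewards have norm at most one and that the transition density is at most $K$ with respect to some probability measure. For every even, convex, 1-Lipschitz loss, the risk of the true return is at most $\varepsilon$ plus the risk of the separated return dilated by $O\{\log^5(KH/\varepsilon)\}$, where $H$ is the effective horizon. The factor does not depend on the reward dimension or the norm. If rewards are first shaped by the value function, the reverse comparison also holds, with a sixth power of the logarithm. Both results follow from a general theorem. For Markov chains with bounded transition densities and bounded increments, symmetrization and decoupling hold in every finite-dimensional normed space, up to polylogarithmic factors and a small additive error, without mixing. Examples show that a factor of order $\log K/\log\log K$ is unavoidable and that evenness cannot be dropped. The powers of the logarithm are not claimed to be optimal.

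*Keywords:* Distributional Reinforcement Learning, Decoupling, Symmetrization, Markov Chains, Multivariate Risk

## 1 Introduction

A policy with several long-term outcomes is assessed through the joint law of its discounted return vector. This law depends on how each reward is coupled with the transition that accompanies it. The mean return does not, and distributional reinforcement learning (DRL) is commonly formulated with the two drawn independently (Bellemare et al., 2023). Mohammadi et al. (2026) rely on such a factorization to make their kernel embedding estimator tractable, and they adopt it as a working restriction for hotel-search data. It can fail whenever an outcome, such as a purchase, also changes the next state. Their analysis leaves open what the separated construction says about the true return in that case.

The main difficulty is the geometry of the return space. The separated rewards form the *decoupled tangent sequence* of the true rewards (Kwapień and Woyczyński, 1992; de la Peña and Giné, 1999). For scalars, decoupling controls moments up to a universal constant (Hitczenko, 1994). For vectors, its validity is a property of the norm. It fails in $c_0$, and the two-sided martingale version characterizes UMD spaces, those in which martingale differences are unconditional (McConnell, 1989; Garling, 1990; Cox and Veraar, 2011). For an arbitrary norm on $\mathbb R^d$, comparison with a Euclidean norm costs $\sqrt d$, and the triangle inequality costs the number of steps.

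This paper shows that a condition on the dynamics can replace the condition on the norm. When transition densities are at most $K$, a state reveals only about $\log K$ units of information about the earlier path. Applying this fact at every dyadic time scale makes every normed space behave like a UMD space along the chain, up to logarithms and a small additive error.

Several lines of work are close to ours. Bou-Rabee and de la Peña (2025) study tangent decoupling of Markov chains for scalar averages and their variances. Stochastic probing bounds compare adaptive and decoupled sums under monotone objectives, either for special classes of norms or with one coordinate per probe (Gupta et al., 2017; Kesselheim et al., 2024; Li et al., 2025). For dependent empirical processes, blocking requires mixing (Yu, 1994), and sequential symmetrization replaces the Rademacher average by a tree-indexed one (Rakhlin et al., 2015). Smoothed online learning assumes bounded densities without the Markov property, and obtains bounds through covering numbers or combinatorial dimensions (Haghtalab et al., 2021; Block et al., 2022). We know of no earlier polylogarithmic comparison that allows arbitrary norms and arbitrary vector increments, even for finite chains.

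Our contributions, all for bounded increments and bounded transition densities, are the following. (**i**) We prove that separation understates even convex risks by at most a polylogarithmic dilation and an additive tolerance, and that value shaping makes the comparison two-sided. (**ii**) We prove the underlying symmetrization and decoupling inequalities, and their converses, for time-inhomogeneous chains. (**iii**) We deduce a Rademacher bound for a single trajectory that holds for every countable bounded function class and needs no mixing.

Section 2 defines the operators and the risk comparison. Section 3 states the results, Section 4 shows that their restrictions are needed, and Section 5 concludes. The main proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Paired and Separated Bellman Operators

Let $X_t=(S_t,A_t)$ be the state-action chain of a Markov decision process under a stationary policy $\pi$, started at $X_0=x$. Write $\mathcal M^\pi(dr,dx'\mid x)$ for the joint law of the reward and the successor, with marginals $F_R(\cdot\mid x)$ and $P^\pi(\cdot\mid x)$. Rewards lie in $\mathbb R^d$, which carries an arbitrary norm $\|\cdot\|$. For $\gamma\in(0,1)$, set
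$$H=(1-\gamma)^{-1},\qquad Z=\sum_{t\ge0}\gamma^tR_t,\qquad V(x)=\mathbb E(Z\mid X_0=x).$$

The law of $Z$ is the fixed point of the distributional Bellman operator built from $\mathcal M^\pi$. The *separated operator* uses $F_R\otimes P^\pi$ instead. Its fixed point is the law of
$$Z_{\rm sep}=\sum_{t\ge0}\gamma^t\widetilde R_t,$$
where, given the path, the $\widetilde R_t$ are independent with laws $F_R(\cdot\mid X_t)$. The separated target of Mohammadi et al. (2026) embeds this operator, whether or not their factorization assumption holds.

**Notation.** All spaces are standard Borel. The letter $C$ denotes absolute constants. The symbols $\sigma_k$ and $\sigma_B$ are independent uniform signs, independent of the chain, and $\mathsf{Rad}(u)=\sum_k\sigma_ku_k$.

### 2.2 Separation after Value Shaping

Shaping the reward by the potential $V$ (Ng et al., 1999) gives
$$\Delta_t=R_t+\gamma V(X_{t+1})-V(X_t).$$
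These vectors are centered given $X_t$, and $Z=V(x)+\sum_t\gamma^t\Delta_t$. Define
$$Z_{\rm sh}=V(x)+\sum_{t\ge0}\gamma^t\widetilde\Delta_t,$$
where, given the path, the $\widetilde\Delta_t$ are independent and follow the conditional laws of $\Delta_t$ given $X_t$.

The law of $Z_{\rm sh}-V(x)$ is again the fixed point of a separated operator. As in Sobel (1982), orthogonality of the increments shows that $Z$ and $Z_{\rm sh}$ share the mean $V(x)$ and the covariance $\sum_t\gamma^{2t}\mathbb E(\Delta_t\Delta_t^\top)$.

### 2.3 Risk Comparison and Marked Chains

For integrable random vectors, write $U\preceq_\eta W$ if
$$\mathbb E\Phi(U)\le\mathbb E\Phi(W)+\eta\quad\text{for every even, convex, 1-Lipschitz }\Phi:\mathbb R^d\to\mathbb R .$$
The subscript is omitted when $\eta=0$. The admissible losses include the norm and the exceedances $(\|z\|-s)_+$.

**Definition 2.1.** An *$n$-step marked chain with density bound $K$* consists of a deterministic $X_0$ and variables $\zeta_k=(X_k,u_k)$, $1\le k\le n$, with two properties.

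1. Given the past, $\zeta_k$ has a law $Q_k(X_{k-1},\cdot)$.
2. Given $X_{k-1}$, the state $X_k$ has a density $p_k(X_{k-1},\cdot)\le K$ with respect to a probability measure $\nu_k$.

The mark $u_k$ may depend arbitrarily on $X_k$. The marks are *centered* if $\mathbb E(u_k\mid X_{k-1})=0$. The *decoupled marks* $\widetilde u_k$ are independent given $(\zeta_i)_{i\le n}$, and $\widetilde u_k$ follows the law of $u_k$ given $X_{k-1}$.

## 3 Risk Bounds under Separation and Decoupling for Markov Chains

### 3.1 Risk Bounds for the Separated Return

**Assumption 3.1 (Bounded transition density).** There are a probability measure $\nu$ on the state space and $K<\infty$ such that $p(\cdot\mid s,a)\le K\nu$ for all $(s,a)$.

The state-action chain then has density bound $K$ with respect to $\nu(ds')\pi(da'\mid s')$, even for deterministic policies and continuous actions. Three cases are typical.

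- In a tabular model, $K$ can be taken to be the number of states.
- On $[0,1]^p$, any bound on the Lebesgue transition density serves as $K$.
- If the transition laws span a space of dimension $r$, then $K=2r$ works. Choose $r$ of them whose determinant is within a factor two of the supremum, as in Awerbuch and Kleinberg (2008). Cramer's rule expresses every other law with coefficients in $[-2,2]$, so $\nu$ can be their average.

The assumption permits absorbing states, periodicity and arbitrarily slow mixing.

**Theorem 3.2 (Risk under separation).** *Suppose that Assumption 3.1 holds and $\|R_t\|\le1$. Let $\varepsilon\in(0,1/2]$ and $L=\log(2KH/\varepsilon)$. For every initial input $x$ and target $c\in\mathbb R^d$:*

*(a) Separated return.* $\;Z-c\preceq_\varepsilon CL^5(Z_{\rm sep}-c)$.

*(b) Shaped return.* $\;Z-c\preceq_\varepsilon CL^5(Z_{\rm sh}-c)$ *and* $Z_{\rm sh}-c\preceq_\varepsilon CL^6(Z-c)$.

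Part (a) needs only the two one-step marginals and holds for every coupling between them. Since $\mathrm{CVaR}_\alpha(Y)=\min_s\{s+\alpha^{-1}\mathbb E(Y-s)_+\}$, it gives, at every tail level $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha\|Z-c\|\le CL^5\,\mathrm{CVaR}_\alpha\|Z_{\rm sep}-c\|+\varepsilon/\alpha .$$

For nonnegative rewards, $c=0$ and a norm that is monotone in the absolute coordinates, part (a) also covers every nondecreasing convex 1-Lipschitz loss $\Psi$. Indeed, $z\mapsto\Psi(|z|)$ is then admissible. Part (b) shows that one separated recursion determines all admissible risks up to the stated dilations and tolerance.

### 3.2 Symmetrization and Decoupling without Mixing

**Theorem 3.3 (Markov decoupling in every norm).** *Consider an $n$-step marked chain with density bound $K$ and marks $\|u_k\|\le b$. Let $L\ge\log(4Kn)$, and put*
$$\eta=be^{-L},\qquad M=\sum_{k=1}^n\{u_k-\mathbb E(u_k\mid X_{k-1})\},\qquad\widetilde M=\sum_{k=1}^n\widetilde u_k .$$

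*(a) Symmetrization.* $\;M\preceq_\eta CL^5\,\mathsf{Rad}(u)$.

*(b) Decoupling. If the marks are centered, then* $M\preceq_\eta CL^5\widetilde M$.

*(c) Converses. If the marks are centered, then* $\mathsf{Rad}(u)\preceq_\eta CL^6M$ *and* $\widetilde M\preceq_\eta CL^6M$.

The proof reveals the path by successive midpoints, as in Lévy's construction of Brownian motion. Given the states at one dyadic scale, the intervening blocks are independent. The endpoint of a block biases its steps, but the squared biases sum to $O(L)$ with high probability. Consequently, few steps per block are strongly biased, and the others can be exchanged with their decoupled copies. The converses also represent each block's martingale increments as averages of copies of a single function of three states.

**Corollary 3.4 (Single-trajectory symmetrization).** *Let $(X_t,R_t,X_{t+1})_{t<n}$ be one trajectory under any stationary policy and any initial law, and let Assumption 3.1 hold. Let $\mathscr G$ be a countable class of measurable functions bounded by one, and write $g_t=g(X_t,R_t,X_{t+1})$. Then*
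$$\mathbb E\sup_{g\in\mathscr G}\Big|\sum_{t<n}\{g_t-\mathbb E(g_t\mid X_t)\}\Big|
\le C\log^5(4Kn)\;\mathbb E\sup_{g\in\mathscr G}\Big|\sum_{t<n}\sigma_tg_t\Big|+\frac1{4Kn}.$$

The right side is the ordinary Rademacher average on the observed sample, as in the independent case (Giné and Zinn, 1984). Any bound on that average for a fixed design therefore controls the martingale process. In DRL, one may take
$$g(x,r,x')=w(x)\int f(r+\gamma z)\,\mathbb Q(dz\mid x'),$$
with $w$, $f$ and $\mathbb Q$ ranging over countable classes of weights, test functions and candidate return laws, where $|w|,|f|\le1$. This controls the sampling error of the empirical Bellman target uniformly over the three classes.

## 4 Analytical Examples

Each example has a single action.

**Example 4.1 (A logarithmic factor is needed).** This adapts the usual tree example for maxima of linear functions (Gupta et al., 2017). The states are words of length at most $q\ge2$ over $q$ letters, so $K\le2q^q$. From the empty word, the chain appends uniform letters $s_1,\dots,s_q$ and is then absorbed with zero reward.

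Reward coordinates are indexed by words of length $q$, with the maximum norm. Entering a word yields the indicator of its extensions. With $\gamma=1-1/(2q)$, we have $\|Z\|\ge q/2$.

The $k$th separated reward belongs to the word $(s_1,\dots,s_{k-1},\widetilde s_k)$, with a fresh uniform letter $\widetilde s_k$. If one coordinate is rewarded at steps $k<k'$, then $\widetilde s_k=s_k$. Hence
$$\mathbb E\|Z_{\rm sep}\|\le1+\mathbb E\#\{k:\widetilde s_k=s_k\}=2 .$$
For $\varepsilon=1/2$, the dilation in Theorem 3.2(a) must be at least $(q-1)/4$. This has order $\log K/\log\log K$. It also has order $H$, so Assumption 3.1 cannot simply be removed.

**Example 4.2 (Evenness is needed).** Take $\gamma=1/2$ and three states. The initial state moves to the second state with reward $0$ with probability $a$. Otherwise it is absorbed with reward $-1$. The second state pays $1$ and is absorbed.

Then $\mathbb EZ_+=a/2$ and $\mathbb E(Z_{\rm sep})_+=a^2/2$. For the loss $z_+$ and $\varepsilon=a/4$, the required dilation is $1/(8\varepsilon)$.

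**Example 4.3 (The converse fails without shaping).** Let successive states be independent and uniform on $\{-1/2,1/2\}$, and let $R_t=X_t-\gamma X_{t+1}$. Then $Z=x$ is constant, whereas
$$Z_{\rm sep}=x+\sum_{t\ge1}\gamma^t(X_t-\widetilde X_t)$$
for independent copies $\widetilde X_t$. Thus $\mathbb E|Z_{\rm sep}-x|\ge\gamma/2$, and no dilation of $Z-x$ dominates $Z_{\rm sep}-x$ when $\varepsilon<\gamma/2$.

## 5 Discussion and Conclusion

With bounded rewards and transition densities, the separated Bellman operator retains information about even convex risks when its independence assumption fails. The loss is polylogarithmic in the density bound, the horizon and the inverse tolerance, for every reward dimension and norm. The same argument extends classical symmetrization to non-mixing Markov trajectories.

Theorem 3.2 compares population risks. It does not assert that the two return laws are close in Wasserstein distance or maximum mean discrepancy, and it does not bound the error of a fitted embedding. The shaped construction requires $V$ and paired observations. Assumption 3.1 excludes general deterministic dynamics on a continuum and Gaussian dynamics with unbounded means. Finally, we have not determined the best power of the logarithm. For Theorem 3.2(a), it lies between one and five.

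---

# Supplementary Material

## S1 Notation Reference

**Padding.** Let $N=2^J$ be the smallest power of two exceeding $n$. Append steps $n+1,\dots,N$ that move to a cemetery state and carry zero marks. The density bound is unchanged, and $X_0$ and $X_N$ are deterministic.

**Error convention.** Given $L\ge\log(4Kn)$, put $T=C_0L$ for a large absolute constant $C_0$. Then $N\le e^L$, $J\le2L$ and $T\ge\log(4KN)$. An error is *negligible* if it is at most $CbN^3T^3e^{-T}$, with $C$ independent of $C_0$. For $C_0$ large, it is then at most $be^{-L}$.

**Companions.** A *companion* is a second draw $\widetilde\zeta_k$ at each step. Given the past, the pair $(\zeta_k,\widetilde\zeta_k)$ is exchangeable, has marginals $Q_k(X_{k-1},\cdot)$, and has a law depending only on $X_{k-1}$. The chain continues from $X_k$. Let $\mathcal F_k$ be generated by the first $k$ pairs. The *independent companion* draws the two conditionally independently, and its marks are the decoupled marks.

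**Blocks.** For $0\le j\le J$, let $\mathcal B_j$ partition $\{1,\dots,N\}$ into consecutive blocks $B=(a,e]$ of length $2^j$. For $j\ge1$, the halves of $B$ are $B'=(a,m]$ and $B''=(m,e]$. Let $\mathcal P_j$ be generated by the states at multiples of $2^j$.

The *data* of $B$ are $X_a$ and the pairs indexed by $B$. By the Markov property, the data of the blocks in $\mathcal B_j$ are independent given $\mathcal P_j$. The conditional law for $B$ depends only on $(X_a,X_e)$.

**Transition kernels.** Write $P_{k,e}(x,\cdot)$ for the law of $X_e$ given $X_k=x$. For $k<e$, its $\nu_e$-density is defined by
$$h_{e-1,e}=p_e,\qquad h_{k-1,e}(x,y)=\int p_k(x,z)h_{k,e}(z,y)\,\nu_k(dz).$$
In particular, $h_{k,e}\le K$.

## S2 Additional Mathematical Derivations

### S2.1 Elementary Comparison Rules

**Lemma S1.**

*(a) The relation $\preceq_\eta$ is transitive, with errors adding, and multiplying both sides by $a>0$ multiplies the error by $a$. Moreover, $\mathbb E(U\mid\mathcal G)\preceq U$, and $aU\preceq U$ for $|a|\le1$. If $\mathbb E\|U-W\|\le\eta$, then $U\preceq_\eta W$.*

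*(b) If $U_i\preceq_{\eta_i}a_iW$ with $a_i>0$, then $\sum_iU_i\preceq_{\sum\eta_i}(\sum_ia_i)W$.*

*(c) If $|\theta_k|\le1$ and $(\theta,u)$ is independent of the signs, then $\mathsf{Rad}(\theta u)\preceq\mathsf{Rad}(u)$.*

*(d) If the $\xi_i$ are independent given $\mathcal G$, then $\sum_i\{\xi_i-\mathbb E(\xi_i\mid\mathcal G)\}\preceq2\,\mathsf{Rad}(\xi)$. If they are also centered given $\mathcal G$, then $\mathsf{Rad}(\xi)\preceq2\sum_i\xi_i$.*

*(e) Suppose that an adapted process starts at zero and has increments of norm at most $g$. Suppose also that, after any stopping time, it moves by more than $G$ with conditional probability at most $1/2$. Then its final norm exceeds $\lceil2T\rceil(G+g)$ with probability at most $e^{-T}$.*

*Proof.* The admissible losses are closed under $\Phi\mapsto\lambda\Phi(\cdot/\lambda)$ for $\lambda>0$. Together with Jensen's inequality, evenness and the Lipschitz bound, this gives (a). For (b), use $\Phi(\sum U_i)\le\sum\lambda_i\Phi(U_i/\lambda_i)$ with $\lambda_i=a_i/\sum a_l$.

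For (c), the sign average of $\Phi(\sum\sigma_k\theta_ku_k)$ is convex in $\theta$ and takes the same value at all vertices of the cube.

For (d), take a conditionally independent copy $\xi'$. Then $\sum(\xi_i-\xi_i')$ and $\mathsf{Rad}(\xi-\xi')$ have the same law, and both claims follow from (a) and (b).

For (e), stop each time the process has moved by more than $G$ since the previous stop. The event in question requires $\lceil2T\rceil$ stops, and each has conditional probability at most $1/2$. ∎

### S2.2 The Information Carried by an Endpoint

Fix a companion and a block $B=(a,e]$. For $a\le k<e$, put $\ell_k(y)=h_{k,e}(X_k,y)$. For each $y$, this is a nonnegative martingale, and for $\mathcal F_k$-measurable families $\varphi(y)$,
$$\mathbb E\{\varphi(X_e)\mid\mathcal F_k\}=\int\varphi(y)\ell_k(y)\,\nu_e(dy).\tag{S1}$$

For $a<k<e$, define, with $0/0=0$,
$$\widetilde\ell_k(y)=h_{k,e}(\widetilde X_k,y),\qquad
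\beta_k(y)=\frac{\ell_k(y)-\widetilde\ell_k(y)}{\ell_k(y)+\widetilde\ell_k(y)},\qquad\beta_k=\beta_k(X_e).$$
Set $\beta_e=1$. Let $\mathcal G_k$ be generated by $X_a$, $X_e$ and the pairs indexed by $(a,k]$. For a Borel function $\varphi$ of these variables, $\varphi^{\rm s}$ denotes the same function with $\zeta_k$ and $\widetilde\zeta_k$ swapped.

**Lemma S2.** *We have $\mathbb E\exp(\frac18\sum_{k\in B}\beta_k^2)\le2\sqrt K$. Moreover, for $k\in B$ and bounded $\varphi$ as above,*
$$\mathbb E\{(1-\beta_k)\varphi\mid\mathcal G_{k-1}\}=\mathbb E\{(1-\beta_k)\varphi^{\rm s}\mid\mathcal G_{k-1}\}.\tag{S2}$$

*Proof.* We use a Hellinger supermartingale (cf. Jacod and Shiryaev, 2003). Fix $y$ and put $\bar\ell_k=(\ell_k+\widetilde\ell_k)/2$. Since $(\sqrt{1+\beta}+\sqrt{1-\beta})/2\le1-\beta^2/8$, exchangeability and Jensen's inequality give
$$\mathbb E\big\{\sqrt{\ell_k}\,e^{\beta_k(y)^2/8}\mid\mathcal F_{k-1}\big\}\le\mathbb E\big\{\sqrt{\bar\ell_k}\mid\mathcal F_{k-1}\big\}\le\sqrt{\ell_{k-1}}.$$
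Iterate this bound and use (S1) together with $\ell_{e-1}\le\sqrt{K\ell_{e-1}}$. We obtain
$$\mathbb E\exp\Big(\frac18\sum_{a<k<e}\beta_k^2\Big)\le\sqrt K\;\mathbb E\int\sqrt{\ell_a}\,d\nu_e\le\sqrt K .$$
The term $k=e$ contributes a factor $e^{1/8}<2$.

Identity (S2) is trivial for $k=e$. For $k<e$, apply (S1). The resulting weight is
$$\ell_k(y)\{1-\beta_k(y)\}=\frac{2\ell_k(y)\widetilde\ell_k(y)}{\ell_k(y)+\widetilde\ell_k(y)},$$
which is symmetric in the pair. Exchangeability therefore gives equality of the unconditional expectations. Multiplying $\varphi$ by bounded $\mathcal G_{k-1}$-measurable functions, which the swap leaves unchanged, gives (S2). ∎

### S2.3 Randomized Updates of the Endpoint Law

For $B=(a,e]$, define the random signed measure
$$q_B=\sum_{k\in B}\sigma_k\{P_{k,e}(X_k,\cdot)-P_{k,e}(\widetilde X_k,\cdot)\}.$$
For a signed measure $q$, we write $|q|$ for its variation and $\|q\|_1$ for the total mass of $|q|$.

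**Lemma S3.** *There are $\Gamma\le CT^2$ and a signed measure $q_B^\circ$, determined by the data and signs of $B$, such that*
$$\|q_B^\circ\|_1\le\Gamma,\qquad\mathbb E(|q_B^\circ|\mid X_a)\le\Gamma P_{a,e}(X_a,\cdot),\qquad\mathbb E\|q_B-q_B^\circ\|_1\le4Ne^{-T}.$$

*Proof.* The term $k=e$ has mass at most $2$ and conditional mean variation at most $2P_{a,e}(X_a,\cdot)$. We keep it unchanged. The other terms have density $g_a$, where
$$g_i(y)=\sum_{i<k<e}\sigma_k\{\ell_k(y)-\widetilde\ell_k(y)\}.$$
In this proof the filtration also includes the past signs.

*Step 1: a weak-type bound.* This is a version of Burkholder's (1966) argument. Fix $y$ and $\lambda>0$, and condition on $\mathcal F_i$. Let $\tau$ be the first $k\in(i,e)$ with $\max(\ell_k,\widetilde\ell_k)>\lambda$. The event $\{\tau=k\}$ is symmetric in the $k$th pair, so optional stopping gives
$$\lambda\,\mathbb P(\tau<\infty)\le2\,\mathbb E(\ell_\tau;\tau<\infty)\le2\ell_i .$$

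The function $\psi(z)=\lambda^2-(\lambda-z)_+^2$ is concave and satisfies $0\le\psi(z)\le2\lambda z$ for $z\ge0$. Its midpoint concavity gap at $\ell_k,\widetilde\ell_k$ equals $(\ell_k-\widetilde\ell_k)^2/4$ when both are at most $\lambda$. Also, $\mathbb E\psi(\bar\ell_k)\le\mathbb E\psi(\ell_{k-1})$. Telescoping yields
$$\mathbb E\sum_{i<k<e}(\ell_k-\widetilde\ell_k)^2\,\mathbf 1\{\ell_k,\widetilde\ell_k\le\lambda\}\le4\psi(\ell_i)\le8\lambda\ell_i .$$
Chebyshev's inequality in the signs now gives $\mathbb P(|g_i(y)|>\lambda)\le10\ell_i/\lambda$. Since $|g_i|\le NK$, integration over $\lambda$ gives
$$\mathbb E\{|g_i(y)|\mid\mathcal F_i\}\le10\,\ell_i(y)\log\{eNK/\ell_i(y)\},\tag{S3}$$
where the constant $e$ inside the logarithm is Euler's number.

*Step 2: the total mass.* Because $\int\ell_i\log\ell_i\,d\nu_e\ge0$, (S3) implies $\mathbb E(\|g_i\|_1\mid\mathcal F_i)\le10T$. The partial sums form an $L^1(\nu_e)$-valued martingale with increments of norm at most $2$. Doob's maximal inequality and Lemma S1(e) show that $\|g_a\|_1\le\Gamma_0:=\lceil2T\rceil(20T+2)$, except with probability $e^{-T}$.

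*Step 3: truncation.* Replace $g_a(y)$ by
$$g_a(y)\,\mathbf 1\{\ell_a(y)\ge e^{-T}\}\,\mathbf 1\{\|g_a\|_1\le\Gamma_0\}.$$
By (S3), its conditional mean absolute value is at most $20T\ell_a(y)$. We also have $\mathbb E(|g_a(y)|\mid\mathcal F_a)\le2N\ell_a(y)$ and $\|g_a\|_1\le2N$. Hence each truncation removes expected mass at most $2Ne^{-T}$. Take $\Gamma=\Gamma_0+2$. ∎

## S3 Proofs

In Propositions S4–S6, the chain has density bound $K$, all vector marks have norm at most $b$, $L\ge\log(4Kn)$, and $\eta=be^{-L}$.

### S3.1 Inserting Random Signs

**Proposition S4.** *For the independent companion, put $D_k=u_k-\widetilde u_k$. Then $\sum_kD_k\preceq_\eta CL^2\,\mathsf{Rad}(D)$.*

*Proof.* *Step 1: midpoint decomposition.* Let $\Sigma=\sum_kD_k$ and
$$\Sigma_j=\mathbb E(\Sigma\mid\mathcal P_j)=\sum_{B\in\mathcal B_j}\mu_B,\qquad\mu_B=\mathbb E\Big(\sum_{k\in B}D_k\Bigm|X_a,X_e\Big).$$
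We have $\Sigma_J=0$. Lemma S1(d), applied given $\mathcal P_0$, gives $\Sigma-\Sigma_0\preceq2\,\mathsf{Rad}(D)$.

Given $\mathcal P_{j+1}$, the vectors $\mu_{B'}+\mu_{B''}$ for $B\in\mathcal B_{j+1}$ are independent with means $\mu_B$. Therefore
$$\Sigma_j-\Sigma_{j+1}\preceq2\sum_{B\in\mathcal B_{j+1}}\sigma_B(\mu_{B'}+\mu_{B''})\preceq4\sum_{B\in\mathcal B_j}\sigma_B\mu_B .\tag{S4}$$
The last comparison treats the left and right halves separately by Lemma S1(b) and (c).

*Step 2: one scale.* For $B\in\mathcal B_j$, put
$$w_B=\sum_{k\in B}\sigma_k\beta_k,\qquad U_B=\sum_{k\in B}\sigma_kD_k .$$
Since $D_k^{\rm s}=-D_k$, (S2) gives $\mathbb E(D_k\mid\mathcal G_{k-1})=\mathbb E(\beta_kD_k\mid\mathcal G_{k-1})$. Averaging first over the step signs, we get $\mu_B=\mathbb E(w_BU_B\mid\mathcal P_j)$.

By Lemma S2,
$$\mathbb Ee^{\pm w_B/2}\le\mathbb E\exp\Big(\frac18\sum_{k\in B}\beta_k^2\Big)\le2\sqrt K ,$$
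so $\mathbb P(|w_B|>4T)\le e^{-T}$. Discarding the terms with $|w_B|>4T$ costs at most $2bN^2e^{-T}$ in expected norm. Lemma S1(a) and (c) give
$$\sum_B\sigma_B\mu_B\preceq\sum_B\sigma_Bw_BU_B\preceq_{2bN^2e^{-T}}4T\sum_B\sigma_BU_B .$$
The last sum has the law of $\mathsf{Rad}(D)$. Substitute this in (S4) and sum over $j<J$. The total factor is $2+16JT$, and the error is negligible. ∎

### S3.2 Changing the Coupling between Marks and Transitions

**Proposition S5.** *Suppose that each step carries two vector marks $u_k,v_k$ having the same conditional law given $X_{k-1}$. Then $\mathsf{Rad}(u)\preceq_\eta CL^3\,\mathsf{Rad}(v)$.*

*Proof.* *Step 1: a companion.* Given $X_{k-1}$, draw $\zeta_k$ from $Q_k$, and then draw $\widetilde\zeta_k$ from $Q_k$ conditioned on $\widetilde v_k=u_k$. Both marginals are $Q_k$, because the two marks have the same law.

Use this coupling when a fair coin $\theta_k$ equals one, and use its mirror image otherwise. The resulting pair is exchangeable, and the coins are independent of $(\zeta_k)_k$. Since $\theta_ku_k=\theta_k\widetilde v_k$,
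$$\mathsf{Rad}(u)\preceq2\,\mathsf{Rad}(\theta\widetilde v)\preceq2\,\mathsf{Rad}(\widetilde v).$$
It remains to compare $\widetilde v$ with $v$.

*Step 2: assigning a scale to each step.* Write $\beta_k^j$ for the bias of step $k$ in its level-$j$ block. For $k<N$, we have $\beta_k^0=1$ and $\beta_k^J=0$, the latter because $X_N$ is deterministic. Let $j(k)\in\{1,\dots,J\}$ be the least $j$ with $|\beta_k^j|\le1/2$. Step $N$ has zero marks and is ignored.

For $B\in\mathcal B_j$, the number of $k\in B$ with $j(k)=j$ is at most $4\sum_{k\in B}(\beta_k^{j-1})^2$. By Lemma S2 applied to both halves, this number is at most $128T$, except with probability $e^{-T}$.

Put $c_k^j=\mathbf 1\{j(k)=j\}$ when this bound holds in $B$, and put $c_k^j=0$ throughout $B$ otherwise. These variables depend only on the data of $B$. There are fewer than $N$ blocks at positive levels, so
$$\mathsf{Rad}(\widetilde v)\preceq_{bN^2e^{-T}}\sum_{j=1}^J\mathsf{Rad}(c^j\widetilde v).\tag{S5}$$

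*Step 3: transferring the weights.* Fix $j$ and $B=(a,e]\in\mathcal B_j$, and drop the superscript $j$. Choose a Borel version $\omega_k\in[0,1]$ of $\mathbb E(c_k\mid\mathcal G_k)$ that vanishes where $|\beta_k|>1/2$. Define
$$c_k'=\omega_k^{\rm s}\,\frac{1-\beta_k}{1+\beta_k}\,\mathbf 1\{|\beta_k|\le1/2\}\in[0,3].$$
For bounded $f$, apply (S2) to $\varphi=\omega_kf(\widetilde v_k)/(1-\beta_k)$, taken to be zero where $|\beta_k|>1/2$. This gives
$$\mathbb E\{c_kf(\widetilde v_k)\mid\mathcal G_{k-1}\}=\mathbb E\{c_k'f(v_k)\mid\mathcal G_{k-1}\}.\tag{S6}$$

The weights $c_k'$ are adapted to $(\mathcal G_k)$. Taking $f=1$ shows that $\mathbb E(\sum_{k>i}c_k'\mid\mathcal G_i)\le128T$ for every $i$. By Markov's inequality and Lemma S1(e),
$$\mathbb P\Big(\sum_{k\in B}c_k'>G\Big)\le e^{-T},\qquad G=\lceil2T\rceil(256T+3).$$

*Step 4: selecting one step per block.* Given all the data, make the following selections independently across blocks.

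- Let $Y_B$ equal $\widetilde v_k$ with probability $c_k/G$ for each $k\in B$, and zero otherwise.
- If $\sum_{k\in B}c_k'\le G$, let $Y_B'$ equal $v_k$ with probability $c_k'/G$, and zero otherwise. If the sum exceeds $G$, put $Y_B'=0$.

Attach to each selected vector the sign of its step. Averaging over the first selection, and applying Lemma S1(c) to the second, gives
$$\mathsf{Rad}(c\widetilde v)\preceq G\sum_B\sigma_BY_B,\qquad\sum_B\sigma_BY_B'\preceq\mathsf{Rad}(v).$$

Given $\mathcal P_j$, each of the families $(Y_B)$ and $(Y_B')$ is independent. By (S6), the conditional law of $Y_B$ dominates that of $Y_B'$ on $\mathbb R^d\setminus\{0\}$. The excess mass is at most
$$\frac{3N}{G}\,\mathbb P\Big(\sum_{k\in B}c_k'>G\Bigm|\mathcal P_j\Big).$$
Couple the two laws block by block so that they differ only on this excess, where $Y_B'=0$. It follows that
$$\mathsf{Rad}(c\widetilde v)\preceq_{3bN^2e^{-T}}G\,\mathsf{Rad}(v).$$
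Combining this with (S5) and Step 1 gives the factor $2JG\le CL^3$ and a negligible error. ∎

### S3.3 Removing Random Signs

**Proposition S6.** *For centered marks and the independent companion, $\mathsf{Rad}(u-\widetilde u)\preceq_\eta CL^6M$.*

*Proof.* *Step 1: midpoint decomposition.* Put $M_j=\mathbb E(M\mid\mathcal P_j)$, so that $M_J=0$, and put $\xi_k^0=u_k-\mathbb E(u_k\mid X_{k-1},X_k)$. For $j\ge1$ and $B\in\mathcal B_j$, define
$$\xi_B(X_a,X_m,X_e)=\mathbb E\Big(\sum_{k\in B}u_k\Bigm|X_a,X_m,X_e\Big)-\mathbb E\Big(\sum_{k\in B}u_k\Bigm|X_a,X_e\Big).$$
Choose versions bounded in norm by $2Nb$. Then $M-M_0=\sum_k\xi_k^0$ and $M_{j-1}-M_j=\sum_{B\in\mathcal B_j}\xi_B$. These sums are conditionally independent and centered, given $\mathcal P_0$ and $\mathcal P_j$ respectively. Lemma S1 gives
$$\mathsf{Rad}(\xi^0)\preceq4M,\qquad\sum_{B\in\mathcal B_j}\sigma_B\xi_B\preceq4M.\tag{S7}$$

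*Step 2: returning to time order.* Each $\xi_B$ is $\mathcal F_e$-measurable and centered given $\mathcal F_a$. Only blocks containing $k$ therefore contribute to the $k$th martingale increment of $M$:
$$u_k=\xi_k^0+\sum_{j=1}^J\ \sum_{B\in\mathcal B_j,\,B\ni k}\{\mathbb E(\xi_B\mid\mathcal F_k)-\mathbb E(\xi_B\mid\mathcal F_{k-1})\}.$$
This is an almost-sure identity between functions of the past and $\zeta_k$. It remains true when $\zeta_k$ is replaced by $\widetilde\zeta_k$.

Subtract the two identities, multiply by $\sigma_k$, and sum. By the Markov property,
$$\mathsf{Rad}(u-\widetilde u)=\mathsf{Rad}(\xi^0-\widetilde\xi^0)+\sum_{j=1}^J\sum_{B\in\mathcal B_j}\int\xi_B(X_a,y,z)\,\rho_B(dy,dz),\tag{S8}$$
where $\widetilde\xi^0_k$ is the companion value of $\xi^0_k$ and
$$\rho_B(dy,dz)=q_{B'}(dy)P_{m,e}(y,dz)+\delta_{X_m}(dy)\,q_{B''}(dz).$$
Apply Proposition S5 with $T$ in place of $L$ to the marks $\widetilde\xi^0$ and $\xi^0$. Together with (S7), this bounds the first term of (S8) by $CT^3M$, with error $2be^{-T}$.

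*Step 3: truncation at one scale.* Fix $j$. The measure $\rho_B$ changes sign when all step signs in $B$ are reversed. We may therefore insert fresh signs $\sigma_B$ in the level-$j$ sum without changing its law.

Next, replace $q_{B'}$ and $q_{B''}$ by the truncations of Lemma S3, and call the result $\rho_B^\circ$. This costs at most $16bN^3e^{-T}$ in expected norm. Let $\Pi_B(X_a,\cdot)$ be the conditional law of $(X_m,X_e)$ given $X_a$. Lemma S3, applied given $X_a$ to $B'$ and given $X_m$ to $B''$, yields
$$\|\rho_B^\circ\|_1\le2\Gamma,\qquad\mathbb E(|\rho_B^\circ|\mid X_a)\le2\Gamma\,\Pi_B(X_a,\cdot).$$

*Step 4: replacing each integral by one draw.* Given the data and step signs, draw $(Y_B,s_B)$ independently across blocks as follows.

- With probability $\|\rho_B^\circ\|_1/(4\Gamma)$, draw $Y_B$ from the normalized measure $|\rho_B^\circ|$, and let $s_B=(d\rho_B^\circ/d|\rho_B^\circ|)(Y_B)$.
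- Otherwise, put $s_B=0$ and draw $Y_B$ from the normalization of the positive measure $\Pi_B(X_a,\cdot)-\mathbb E(|\rho_B^\circ|\mid X_a)/(4\Gamma)$.

Given the past up to time $a$, the law of $Y_B$ is exactly $\Pi_B(X_a,\cdot)$. Given the data and step signs, the mean of $4\Gamma s_B\xi_B(X_a,Y_B)$ is $\int\xi_B\,d\rho_B^\circ$. Lemma S1(a) and (c) give
$$\sum_B\sigma_B\int\xi_B\,d\rho_B^\circ\preceq4\Gamma\sum_B\sigma_B\,\xi_B(X_a,Y_B).$$

The states at multiples of $2^j$, with the two marks $\xi_B(X_a,Y_B)$ and $\xi_B(X_a,X_m,X_e)$, form a marked chain with density bound $K$. The two marks have the same conditional law given $X_a$. Proposition S5, with $T$ in place of $L$, and (S7) give
$$\sum_B\sigma_B\,\xi_B(X_a,Y_B)\preceq_{2Nbe^{-T}}CT^3M .$$

Each scale in (S8) thus contributes a factor $C\Gamma T^3\le CT^5$. Summing over the $J$ scales gives the factor $CL^6$, with negligible total error. ∎

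### S3.4 Proof of Theorem 3.3 (Markov Decoupling in Every Norm)

Use the independent companion and put $D=u-\widetilde u$. Apply each proposition with $T$ in place of $L$, so that all resulting errors are negligible.

*Parts (a) and (b).* Since $M=\mathbb E\{\sum_kD_k\mid(\zeta_i)_i\}$, Proposition S4 bounds $M$ by $CL^2\,\mathsf{Rad}(D)$. Proposition S5 applies to the marks $(u,\widetilde u)$ in either order. By Lemma S1(b), $\mathsf{Rad}(D)$ is therefore bounded by each of $CL^3\,\mathsf{Rad}(u)$ and $CL^3\,\mathsf{Rad}(\widetilde u)$.

The first bound proves (a). For centered marks, Lemma S1(d) gives $\mathsf{Rad}(\widetilde u)\preceq2\widetilde M$, so the second bound proves (b).

*Part (c).* Averaging over the companion gives $\mathsf{Rad}(u)\preceq\mathsf{Rad}(D)$. Since $\widetilde u=u-D$, Lemma S1(b) and (d) give
$$\widetilde M\preceq2\,\mathsf{Rad}(\widetilde u)\preceq4\,\mathsf{Rad}(D).$$
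Proposition S6 now proves both claims. ∎

### S3.5 Proof of Theorem 3.2 (Risk under Separation)

Put $r(x)=\mathbb E(R_t\mid X_t=x)$. For part (a), use the marks $u_k=\gamma^{k-1}\{R_{k-1}-r(X_{k-1})\}$. For part (b), use $u_k=\gamma^{k-1}\Delta_{k-1}$. In both cases the marks are centered and have norm at most $b=2H$. Write $M_\infty$ and $\widetilde M_\infty$ for the infinite sums of the true and decoupled marks.

Take $n=\lceil H\log(4H^2/\varepsilon)\rceil$. Truncating either sum after $n$ steps changes it by at most $2H^2\gamma^n\le\varepsilon/2$. Each truncated sum is also a conditional expectation of the corresponding infinite sum.

Apply Theorem 3.3 with the parameter $\max\{\log(4Kn),\log(4H/\varepsilon)\}\le CL$, for which its error is at most $\varepsilon/2$. We obtain
$$M_\infty\preceq_\varepsilon CL^5\widetilde M_\infty,\qquad\widetilde M_\infty\preceq_\varepsilon CL^6M_\infty .\tag{S9}$$

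For (a), let $W=\sum_t\gamma^tr(X_t)-c$. Then $Z-c=W+M_\infty$ and $Z_{\rm sep}-c=W+\widetilde M_\infty$. Conditioning on the path gives $W\preceq Z_{\rm sep}-c$, and hence $\widetilde M_\infty\preceq2(Z_{\rm sep}-c)$. Combine these comparisons with (S9) and Lemma S1(b).

For (b), use the constant $W=V(x)-c$, which is the mean of both $Z-c$ and $Z_{\rm sh}-c$. The same argument then applies in each direction. ∎

### S3.6 Proof of Corollary 3.4 (Single-Trajectory Symmetrization)

Condition on $X_0$ and take a finite subclass $\mathscr G_0\subset\mathscr G$. Apply Theorem 3.3(a) to the marks $u_{t+1}=(g_t)_{g\in\mathscr G_0}$, with the maximum norm as both the norm and the loss, $b=1$ and $L=\log(4Kn)$. The constants do not depend on $\mathscr G_0$ or $X_0$. Integrate over $X_0$ and let $\mathscr G_0$ increase to $\mathscr G$. ∎
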